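\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ind}[1]{\boldsymbol{1}_{\{#1\}}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{A Short Proof of the Regret Bound for Policy Learning via Active Preference Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

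\begin{abstract}
A policy that routes prompts to AI models can be learned from adaptively chosen pairwise comparisons. Roy, Ren and Yu proposed such a procedure and bounded its expected regret at the rate $T^{-1/2}$. Their proof passes through an oracle experiment and combines classical and sequential Rademacher complexity bounds. We give a short, self-contained proof that uses none of these. We draw two contexts for every round and let a fair coin select the one that is shown. Given all the pairs, the error from sampling contexts and the error from adaptive comparisons form a single martingale, which Hoeffding's lemma and one elementary chain control. The remaining bias is a Taylor remainder. The result is a finite-sample inequality that implies the original theorem with smaller constants. Reweighting the same chain removes the worst-case term from the original bound altogether.
\end{abstract}

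\section{Introduction}\label{sec:intro}

Different language models do well on different prompts, so it pays to choose the model after seeing the prompt. The evidence for this choice usually comes from a judge who compares two responses. Such judgments are expensive, which makes it natural to choose each comparison in light of the earlier ones.

\citet{roy2026policy} study this problem with a budget of $T$ comparisons. Their procedure favors pairs with uncertain outcomes, turns every outcome into a bias-corrected Bradley--Terry--Luce (BTL) score, and returns the policy $\wh\pi_T$ with the best average score in a class $\Pi$. Their main result (Theorem~2 of their paper) is the regret bound
\begin{equation}\label{eqn:original}
\sqrt{T}\,\E R(\wh\pi_T)\le 108.8\,(\kappa(\Pi)+8)\sqrt{V^\ast}+C_1\left(192\sqrt2\,\kappa(\Pi)+\sqrt{\pi/2}\right)+o(1).
\end{equation}
Here $\kappa(\Pi)$ is an entropy integral, $V^\ast$ is a variance, and $C_1$ is an explicit worst-case bound on the scores.

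The difficulty in proving~\eqref{eqn:original} is that the two natural tools call for different conditioning. Hamming covers of $\Pi$ depend on the sampled contexts, so one would like to fix all the contexts in advance. Once they are fixed, however, the scores are no longer centered at the population value of a policy. The usual remedy is to split the error into an i.i.d.\ process and a martingale process, and to prove a maximal inequality for each.

We instead fix \emph{two} candidate contexts per round, and leave random which of them is used. This determines the covers before the experiment starts, and it leaves enough randomness to center each summand. No splitting is then needed.

\subsection{Prior Art}\label{sec:literature}

The only previous proof of~\eqref{eqn:original} that we know is the original one. It compares the data with an i.i.d.\ experiment run with oracle sampling weights. The oracle part is handled by Rademacher concentration and an inequality from the analysis of \citet{zhou2023offline}. The rest is handled by sequential symmetrization and chaining on trees \citep{rakhlin2015sequential}, a covering lemma adapted from \citet{zhan2024policy}, and convergence estimates for the fitted scores and Jacobians. \citet{kato2024adaptive} study the corresponding design with numerical outcomes.

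Several papers treat policy learning from bandit data whose propensities may decay, a complication that is absent here. Conditioning on all the contexts, with the resulting split into two processes, appears in \citet{zhan2024policy}. \citet{bibaut2021risk} chain a martingale directly, using brackets and adaptive truncation. The closest recent analysis is that of \citet{whitehouse2026inference}. They combine the split with finite-depth chaining in a weighted empirical metric, and in part of their analysis they avoid the split by using the VC structure of the disagreement class. Our refinement in Section~\ref{sec:variance} also uses weighted covers and treats the coarse levels of the chain separately. For i.i.d.\ data these ideas appear in \citet{athey2021policy} and \citet{zhou2023offline}.

The ingredients of our proof are classical. The double sample is due to \citet{vapnik1971uniform}, the exponential bound to \citet{hoeffding1963} and \citet{azuma1967}, and the entropy integral to \citet{dudley1967}. Selecting one of two candidates by a sign is the basis of the sequential symmetrization of \citet{rakhlin2011online}, who show that classical complexity governs online learning with i.i.d.\ features and adversarial labels. The same device underlies the supersample bounds of \citet{steinke2020reasoning} and \citet{futami2026information}. The corrected score comes from \citet{li2025efficient}, and reading a one-step correction as a Taylor expansion is standard. The cut argument and the constants in Lemma~\ref{lem:projection} are those of \citet{roy2026policy}, and we reprove them. What we add is the way these pieces are combined.

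\subsection{Our Contributions}\label{sec:contributions}

\begin{itemize}
\item We prove~\eqref{eqn:original} under its original assumptions, with the smaller right-hand side $32\,C_1\kappa(\Pi)+o(1)$ and a finite-sample bound on the remainder (Theorem~\ref{thm:main}). Beyond calculus and Jensen's inequality, the proof uses only Hoeffding's lemma for one bounded random variable.
\item The simplification does not depend on the presence of $C_1$ in~\eqref{eqn:original}. The same martingale gives $\sqrt T\,\E R(\wh\pi_T)\le 28\,\kappa(\Pi)\sqrt{V^\ast}+o(1)$, uniformly over models (Theorem~\ref{thm:variance}). This is smaller than the first term of~\eqref{eqn:original} alone.
\end{itemize}
We do not revisit the separate lower bound of \citet{roy2026policy}.

\subsection{Roadmap}

Sections~\ref{sec:prelim} and~\ref{sec:strategy} recall the model and the procedure. Section~\ref{sec:theory} states and proves the regret bounds. The lemmas on the scores are proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:distinct} deals with a convention in the definition of covering numbers.

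\subsection{Notation}

Let $K\ge2$, $[K]=\{1,\dots,K\}$ and $[K]_2=\{(a,b):1\le a<b\le K\}$. The symbol $\sum_{a<b}$ denotes a sum over $[K]_2$. A vector $z\in\R^{K-1}$ has coordinates $z^2,\dots,z^K$, and we put $z^1=0$. Let $u_2,\dots,u_K$ be the standard basis, $u_1=0$, and $d_{ab}=u_a-u_b$, so that $d_{ab}\tr z=z^a-z^b$. We write $\sigma(z)=1/(1+e^{-z})$, and $\|\cdot\|$ is the Euclidean norm.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

In round $t$ the experimenter sees a context $X_t\in\chi$ drawn from $P_X$, selects a pair of arms $(a_t,b_t)\in[K]_2$, and observes the indicator $Y_t$ that $a_t$ wins. The history after this round is $\Hcal_t$. The probability that $a$ beats $b$ in context $x$ is $m^{ab}(x)$. These probabilities need not follow a BTL model.

Scores are defined by projecting onto that model. For $\theta\in\R^{K-1}$ and vectors $m,\rho$ indexed by $[K]_2$, let
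\begin{align}
U(\theta,m,\rho)&=\sum_{a<b}\rho^{ab}\big(\sigma(\theta^a-\theta^b)-m^{ab}\big)\,d_{ab},\label{eqn:U}\\
H(\theta,\rho)&=\nabla_\theta U=\sum_{a<b}\rho^{ab}\sigma'(\theta^a-\theta^b)\,d_{ab}d_{ab}\tr.\label{eqn:H}
\end{align}
Let $\Phi(m,\rho)$ be the root of $U(\cdot,m,\rho)$, which exists and is unique by Lemma~\ref{lem:projection}. Given known positive weights $\rho^{ab}(x)$ with $\sum_{a<b}\rho^{ab}(x)=1$, the target score is $\theta^\ast(x)=\Phi(m(x),\rho(x))$. Its coordinates are written $\theta^{a,\ast}(x)$.

\subsection{Regret of a Policy}

Fix a class $\Pi$ of maps from $\chi$ to $[K]$. The value and the regret of $\pi\in\Pi$ are
\[
Q(\pi)=\E_{X\sim P_X}\big[\theta^{\pi(X),\ast}(X)\big],\qquad R(\pi)=Q(\pi^\ast)-Q(\pi),
\]
where $\pi^\ast$ maximizes $Q$ over $\Pi$.

\section{The Active Preference Learning Strategy}\label{sec:strategy}

\subsection{Adaptive Sampling}

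The procedure of \citet{roy2026policy} fits an estimate $\wh m_t(\cdot)$ of $m(\cdot)$ from $\Hcal_{t-1}$. Put $v^{ab}=m^{ab}(1-m^{ab})$ and $\wh v_t^{ab}=\wh m_t^{ab}(1-\wh m_t^{ab})$. The pair $(a,b)$ is then drawn with probability
\[
\wh w_t^{ab}=\frac{\wh v_t^{ab}(X_t)}{\sum_{a'<b'}\wh v_t^{a'b'}(X_t)}.
\]

\subsection{Bias-Corrected Recommendation}

Let $\wh\theta_t=\Phi(\wh m_t(X_t),\rho(X_t))$. The weighted residual and the corrected score are
\begin{equation}\label{eqn:gamma}
\begin{aligned}
\wh e_t^{\,ab}&=\frac{\ind{(a_t,b_t)=(a,b)}}{\wh w_t^{ab}}\big(Y_t-\wh m_t^{ab}(X_t)\big),\\
\wh\Gamma_t&=\wh\theta_t+H\big(\wh\theta_t,\rho(X_t)\big)^{-1}\sum_{a<b}\rho^{ab}(X_t)\,\wh e_t^{\,ab}\,d_{ab}.
\end{aligned}
\end{equation}
The original paper indexes residuals by ordered pairs, with $\wh e_t^{\,ba}=-\wh e_t^{\,ab}$ and $\rho^{ba}=\rho^{ab}$. Grouping the two orientations of each pair gives~\eqref{eqn:gamma}. The recommended policy is
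\[
\wh\pi_T\in\argmax_{\pi\in\Pi}\sum_{t=1}^T\wh\Gamma_t^{\pi(X_t)}.
\]

\begin{remark}
A uniform warm-up of fixed length $T_0$ is the special case $\wh m_t\equiv1/2$ for $t\le T_0$. If the warm-up rounds are left out of the objective, include them in $\Hcal_0$ and apply our results to the other $T-T_0$ rounds. The asymptotic bounds are unchanged.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

We work under the assumptions of \citet{roy2026policy}, stated in the form in which they are used.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:unconf} (\textbf{Unconfoundedness}) The context $X_t$ is independent of $\Hcal_{t-1}$. Given $\Hcal_{t-1}$, $X_t$ and $(a_t,b_t)$, the outcome $Y_t$ is Bernoulli with mean $m^{a_tb_t}(X_t)$.
\item\label{a:pos} (\textbf{Positivity}) For some $\delta\in(0,1/2]$, all $m^{ab}(x)$ and $\wh m_t^{ab}(x)$ lie in $[\delta,1-\delta]$, and all $\rho^{ab}(x)$ are at least $\delta$.
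\item\label{a:cons} (\textbf{Consistency}) For every pair, $\E\sup_x|\wh m_t^{ab}(x)-m^{ab}(x)|^2=o(t^{-1/2})$.
\end{enumerate}
Write
\[
D_t(x)=\|\wh m_t(x)-m(x)\|,\qquad \alpha_t^2=\E\big[D_t(X_t)^2\big].
\]
We use~\ref{a:cons} only through its consequence $\alpha_t^2=o(t^{-1/2})$. Every $o(1)$ term below is bounded by a null sequence that depends only on $K$, $\delta$, $\Pi$ and the rate in~\ref{a:cons}. Define
\begin{equation}\label{eqn:constants}
\begin{gathered}
M=K\log(1/\delta-1),\qquad
\gamma=\delta\sigma'(M)=\frac{\delta^{K+1}(1-\delta)^K}{(\delta^K+(1-\delta)^K)^2},\\
C_1=2\left[\sqrt K\,M+\frac{K(K-1)}{4\sqrt2\,\delta\gamma}\right].
\end{gathered}
\end{equation}
This is the constant $C_1$ of~\eqref{eqn:original}. The variance in~\eqref{eqn:original} is $V^\ast=\E s(X)$, where
\begin{equation}\label{eqn:s}
\begin{aligned}
s(x)&=\sum_{a\in[K]}\big(\theta^{a,\ast}(x)-\bar\theta^\ast(x)\big)^2+\tau(x)\sum_{a<b}v^{ab}(x),\\
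\tau(x)&=\sum_{a<b}\rho^{ab}(x)^2\big(\|H_x^{-1}u_a\|^2+\|H_x^{-1}u_b\|^2\big).
\end{aligned}
\end{equation}
Here $\bar\theta^\ast=K^{-1}\sum_a\theta^{a,\ast}$ and $H_x=H(\theta^\ast(x),\rho(x))$. The quantity $\tau(x)$ is the $\mathrm{Trace}(\Sigma_A^\ast(x))$ of the original paper, written as a sum of squared column norms.

Two lemmas contain everything that the main proof needs about the BTL model. They are proved in Appendices~\ref{app:projection} and~\ref{app:score}. Let $\Kcal=[\delta,1-\delta]^{[K]_2}\times[\delta,1]^{[K]_2}$, a compact convex set.

\begin{lemma}\label{lem:projection}
The map $\Phi$ is well defined and smooth on $(0,1)^{[K]_2}\times(0,\infty)^{[K]_2}$, with
\[
\partial\Phi/\partial m^{ab}=\rho^{ab}H(\Phi,\rho)^{-1}d_{ab}.
\]
On $\Kcal$ we have $\|\Phi\|_\infty\le M$ and $H(\Phi,\rho)\succeq\gamma I$.
\end{lemma}

The formula for the derivative shows that the conditional mean of $\wh\Gamma_t$ is the first-order Taylor approximation of $\Phi(m,\rho)$ around $\wh m_t$. Its bias is therefore quadratic.

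\begin{lemma}\label{lem:score}
Assume~\ref{a:unconf} and~\ref{a:pos}. Then $\|\wh\Gamma_t\|_\infty$ and $\|\theta^\ast(x)\|_\infty$ are at most $C_1/2$. Moreover, for a constant $C_2$ depending only on $K$ and $\delta$,
\[
r_t:=\E\big(\wh\Gamma_t\mid\Hcal_{t-1},X_t\big)-\theta^\ast(X_t)\quad\text{satisfies}\quad\|r_t\|_\infty\le C_2D_t(X_t)^2.
\]
\end{lemma}

\subsection{Regret Upper Bound}\label{sec:upper}

\begin{definition}\label{def:entropy}
The Hamming distance on a list $x_1,\dots,x_n\in\chi$ is
\[
d_H(\pi,\pi')=\frac1n\sum_{i=1}^n\ind{\pi(x_i)\ne\pi'(x_i)}.
\]
An $\eta$-cover is a subset of $\Pi$ that has a member within distance $\eta$ of each $\pi\in\Pi$. Let $N_H(\eta,\Pi)$ be the supremum, over all finite lists, of the smallest size of an $\eta$-cover. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\eta^2,\Pi)}\,d\eta$.
\end{definition}

Lists may contain repeated points, as samples from a discrete $P_X$ do. \citet{roy2026policy} word the definition with subsets of $\chi$, but apply it to such samples. Appendix~\ref{app:distinct} shows that our results also give~\eqref{eqn:original} if repeats are forbidden. Their theorem further assumes $N_H(\eta,\Pi)<C\exp(D\eta^{-w})$ with $w<1/2$. We need only the consequence $\kappa(\Pi)<\infty$.

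\begin{theorem}\label{thm:main}
Assume~\ref{a:unconf}, \ref{a:pos} and $\kappa(\Pi)<\infty$. Then for every $T\ge1$,
\begin{equation}\label{eqn:main}
\sqrt T\,\E R(\wh\pi_T)\le32\,C_1\kappa(\Pi)+\frac{2C_2}{\sqrt T}\sum_{t=1}^T\alpha_t^2 .
\end{equation}
Under~\ref{a:cons} the last term is $o(1)$. In particular, \eqref{eqn:original} holds.
\end{theorem}

The proof has three steps.

\medskip
\noindent\textbf{Step 1: Two contexts per round.}
Draw a list $\Xcal=(X_t^+,X_t^-)_{t\le T}$ of $2T$ independent contexts from $P_X$, and independent fair signs $\varepsilon_1,\dots,\varepsilon_T$. Put
\[
X_t=X_t^{\varepsilon_t},\qquad X_t'=X_t^{-\varepsilon_t}.
\]
Run the experiment on $X_1,\dots,X_T$, using fresh randomness for the pairs of arms and the outcomes. The experiment has its usual law. The unused contexts $X'_1,\dots,X_T'$ are an i.i.d.\ sample from $P_X$, independent of the whole experiment.

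Let $G_t=\wh\Gamma_t-r_t$ be the score with its bias removed, and define
\[
S(\pi)=\sum_{t=1}^T\xi_t(\pi),\qquad \xi_t(\pi)=G_t^{\pi(X_t)}-\theta^{\pi(X_t'),\ast}(X_t').
\]
Consider the three contributions to $S(\wh\pi_T)-S(\pi^\ast)$. The scores $\wh\Gamma_t$ contribute a nonnegative amount, by the definition of $\wh\pi_T$. The biases contribute at least $-2\sum_t\|r_t\|_\infty$. The unused contexts contribute $T\,\E R(\wh\pi_T)$ in expectation, because they are independent of $\wh\pi_T$. By Lemma~\ref{lem:score},
\begin{equation}\label{eqn:reduction}
T\,\E R(\wh\pi_T)\le\E\big[S(\wh\pi_T)-S(\pi^\ast)\big]+2C_2\sum_{t=1}^T\alpha_t^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2: One martingale.}
Fix the value of $\Xcal$, and write $\E_\Xcal$ for expectation given this value. Let $\Fcal_t$ be generated by $\Xcal$, $\Hcal_t$ and $\varepsilon_1,\dots,\varepsilon_t$. Given $\Fcal_{t-1}$ and $\varepsilon_t$, the triple $(a_t,b_t,Y_t)$ has the same law as it has given $(\Hcal_{t-1},X_t)$. So $G_t$ has conditional mean $\theta^\ast(X_t)$, and
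\[
\E\big(\xi_t(\pi)\mid\Fcal_{t-1},\varepsilon_t\big)=\varepsilon_t\Big(\theta^{\pi(X_t^+),\ast}(X_t^+)-\theta^{\pi(X_t^-),\ast}(X_t^-)\Big).
\]
Averaging over the sign gives $\E(\xi_t(\pi)\mid\Fcal_{t-1})=0$. Thus $S(\pi)$ is a sum of martingale differences even though $\Xcal$ is fixed.

Since $G_t=\wh\Gamma_t-\E(\wh\Gamma_t\mid\Hcal_{t-1},X_t)+\theta^\ast(X_t)$, Lemma~\ref{lem:score} gives $|\xi_t(\pi)|\le2C_1$. For two policies, $\zeta_t=\xi_t(\pi)-\xi_t(\pi')$ therefore satisfies $|\zeta_t|\le4C_1$. It vanishes unless the policies disagree at $X_t^+$ or at $X_t^-$. That leaves a fixed set of at most $2Td_H(\pi,\pi')$ rounds, where $d_H$ is computed on $\Xcal$.

Hoeffding's lemma states that $\E e^{\lambda Z}\le e^{\lambda^2c^2/2}$ when $\E Z=0$ and $|Z|\le c$. Applying it conditionally in each of these rounds yields
\begin{equation}\label{eqn:subgaussian}
\E_\Xcal\, e^{\lambda(S(\pi)-S(\pi'))}\le\exp\big(16\lambda^2C_1^2\,T\,d_H(\pi,\pi')\big),\qquad\lambda>0.
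\end{equation}

\medskip
\noindent\textbf{Step 3: One chain.}
If random variables $Z_1,\dots,Z_N,W$ satisfy $\E e^{\lambda Z_i-\lambda^2W}\le1$ for all $i$ and some $\lambda>0$, then
\begin{equation}\label{eqn:max}
\E\max_iZ_i\le\frac{\log N}{\lambda}+\lambda\,\E W.
\end{equation}
Indeed, Jensen's inequality gives $\exp\E(\lambda\max_iZ_i-\lambda^2W)\le\sum_i\E e^{\lambda Z_i-\lambda^2W}\le N$.

Keep $\Xcal$ fixed. Let $\Pi_0=\{\pi^\ast\}$. For $j\ge1$, let $\Pi_j$ be a $4^{-j}$-cover on $\Xcal$ of size at most $N_j=N_H(4^{-j},\Pi)$. Give each $\pi\in\Pi_j$ a parent $p_j(\pi)\in\Pi_{j-1}$ at distance at most $4^{1-j}$. If $4^{-J}<1/(2T)$, then $\wh\pi_T$ agrees on all of $\Xcal$ with some member of $\Pi_J$, and so has the same value of $S$. Following parents from that member down to $\pi^\ast$ gives
\begin{equation}\label{eqn:chain}
S(\wh\pi_T)-S(\pi^\ast)\le\sum_{j=1}^JL_j,\qquad L_j=\max_{\pi\in\Pi_j}\big[S(\pi)-S(p_j(\pi))\big].
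\end{equation}
By~\eqref{eqn:subgaussian}, we may apply~\eqref{eqn:max} with $W=16C_1^2T4^{1-j}$. Optimizing over $\lambda$,
\begin{equation}\label{eqn:level}
\E_\Xcal L_j\le8C_1\,2^{1-j}\sqrt{T\log N_j}.
\end{equation}
Finally, $N_H(\eta^2,\Pi)\ge N_j$ for $2^{-j-1}<\eta\le2^{-j}$, so
\begin{equation}\label{eqn:integral}
\sum_{j\ge1}2^{1-j}\sqrt{\log N_j}\le4\kappa(\Pi).
\end{equation}
Hence $\E_\Xcal[S(\wh\pi_T)-S(\pi^\ast)]\le32C_1\kappa(\Pi)\sqrt T$ for every value of $\Xcal$. Substituting into~\eqref{eqn:reduction} proves~\eqref{eqn:main}. Under~\ref{a:cons} we have $\sum_{t\le T}\alpha_t^2=o(\sqrt T)$, and~\eqref{eqn:original} follows because $32\le192\sqrt2$. \qed

\subsection{A Bound in Terms of the Variance Alone}\label{sec:variance}

The constant $C_1$ always exceeds $\sqrt{V^\ast}$; see~\eqref{eqn:compare}. So the coefficient of $\kappa(\Pi)$ in~\eqref{eqn:original} is dominated by its worst-case part. We now remove that part. The one new ingredient is a second moment, computed in Appendix~\ref{app:variance}.

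\begin{lemma}\label{lem:variance}
Assume~\ref{a:unconf} and~\ref{a:pos}. There are positive constants $s_0$, $\Lambda$ and $C_3$, depending only on $K$ and $\delta$, such that $s_0\le s(x)\le\Lambda s_0$ and
\[
\E\big[(G_t^a-G_t^b)^2\mid\Hcal_{t-1},X_t\big]\le4s(X_t)+C_3D_t(X_t),\qquad a,b\in[K].
\]
\end{lemma}

\begin{theorem}\label{thm:variance}
Assume~\ref{a:unconf}--\ref{a:cons} and $\kappa(\Pi)<\infty$. Then
\[
\sqrt T\,\E R(\wh\pi_T)\le28\,\kappa(\Pi)\sqrt{V^\ast}+o(1).
\]
\end{theorem}

We keep the process $S$ and the reduction~\eqref{eqn:reduction}. Sums over $x\in\Xcal$ count repetitions.

\medskip
\noindent\textbf{Step 1: Reweighting the covers.}
Fix $\Xcal$ and replace $d_H$ by
\[
d_s(\pi,\pi')=\frac{\sum_{x\in\Xcal}s(x)\ind{\pi(x)\ne\pi'(x)}}{\sum_{x\in\Xcal}s(x)}.
\]
This distance also admits $\eta$-covers of size at most $N_H(\eta,\Pi)$. For rational weights, it is the Hamming distance on a list with repeated points. For real weights, approximate by rational ones. Since $\Pi$ has finitely many restrictions to $\Xcal$, one cover works along a subsequence, and hence in the limit.

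Build the chain with $d_s$. Since $d_H\le\Lambda d_s$, inequality~\eqref{eqn:chain} holds for all large $J$, and~\eqref{eqn:level} holds with an extra factor $\sqrt\Lambda$.

\medskip
\noindent\textbf{Step 2: Using the variance at the coarse levels.}
Let $\pi\in\Pi_j$ have parent $\pi'$, and put $\zeta_t=\xi_t(\pi)-\xi_t(\pi')$. We use $(y-z)^2\le2y^2+2z^2$, Lemma~\ref{lem:variance}, and $(\theta^{a,\ast}-\theta^{b,\ast})^2\le2s$. Averaging over $\varepsilon_t$ gives
\[
\E(\zeta_t^2\mid\Fcal_{t-1})\le\sum_{\pm}\ind{\pi(X_t^\pm)\ne\pi'(X_t^\pm)}\big(6s(X_t^\pm)+C_3D_t(X_t^\pm)\big).
\]
For every $\pi\in\Pi_j$, the sum of these conditional variances is therefore at most
\[
W_j=6\cdot4^{1-j}\sum_{x\in\Xcal}s(x)+C_3\sum_{t=1}^T\sum_\pm D_t(X_t^\pm).
\]
Since $\E\sum_\pm D_t(X_t^\pm)=2\,\E D_t(X_t)\le2\alpha_t\to0$, we have $\E W_j=12\cdot4^{1-j}\,TV^\ast+o(T)$.

Suppose $0<\lambda\le1/(4C_1)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
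\[
\E(e^{\lambda\zeta_t}\mid\Fcal_{t-1})\le\exp\big(\lambda^2\E(\zeta_t^2\mid\Fcal_{t-1})\big).
\]
Successive conditioning yields $\E_\Xcal\exp\sum_t[\lambda\zeta_t-\lambda^2\E(\zeta_t^2\mid\Fcal_{t-1})]\le1$. So~\eqref{eqn:max} applies with $W=W_j$, and
\begin{equation}\label{eqn:coarse}
\E_\Xcal L_j\le\frac{\log N_j}{\lambda}+\lambda\,\E_\Xcal W_j.
\end{equation}

Fix $J_0$. For $j\le J_0$ with $N_j>1$, take $\lambda=2^{j-1}\sqrt{\log N_j/(12TV^\ast)}$. As $V^\ast\ge s_0$, this is $O(T^{-1/2})$ uniformly over models, so it is admissible for large $T$. The right-hand side of~\eqref{eqn:coarse} then has expectation
\[
2\cdot2^{1-j}\sqrt{12\,TV^\ast\log N_j}+o(\sqrt T).
\]
At all other levels use the bound from Step~1, which is zero when $N_j=1$. By~\eqref{eqn:reduction}, \eqref{eqn:chain} and~\eqref{eqn:integral},
\[
\sqrt T\,\E R(\wh\pi_T)\le16\sqrt3\,\kappa(\Pi)\sqrt{V^\ast}+8C_1\sqrt\Lambda\sum_{j>J_0}2^{1-j}\sqrt{\log N_j}+o(1).
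\]
The middle term is the tail of a convergent series. Let $T\to\infty$ and then $J_0\to\infty$, and note that $16\sqrt3<28$. \qed

\section{Concluding Discussions}\label{sec:conclusion}

In this experiment the comparisons are adaptive, but the contexts are not. A policy acts only on contexts, so ordinary covers of a double sample are enough. The BTL model enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:score}. The same three steps therefore apply to any adaptive experiment with i.i.d.\ contexts, bounded scores and small conditional bias.

We have used positivity throughout. Designs that gradually eliminate arms have scores that are not uniformly bounded, and the analyses of decaying propensities cited in Section~\ref{sec:literature} remain the appropriate tools there. It would be interesting to know how far pairing the contexts can shorten those arguments.

\appendix

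\section{Proofs and Technical Details}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:projection}}\label{app:projection}

The function $U$ is the gradient in $\theta$ of
\[
\ell(\theta)=\sum_{a<b}\rho^{ab}\Big[\log\big(1+e^{\theta^a-\theta^b}\big)-m^{ab}(\theta^a-\theta^b)\Big].
\]
Each bracket is at least $\min(m^{ab},1-m^{ab})\,|\theta^a-\theta^b|$, and $\theta^1=0$, so $\ell$ is coercive. Keeping only the pairs $(1,b)$ in~\eqref{eqn:H} gives
\begin{equation}\label{eqn:star}
H(\theta,\rho)\succeq\mathrm{Diag}\big(\rho^{1b}\sigma'(\theta^b)\big)_{b=2}^K\succ0.
\end{equation}
So $\ell$ has exactly one critical point. The implicit function theorem gives the smoothness of $\Phi$ and the formula for its derivative.

Now let $(m,\rho)\in\Kcal$ and $\theta=\Phi(m,\rho)$. Put $m^{ba}=1-m^{ab}$ and $\rho^{ba}=\rho^{ab}$. For $B\subset[K]$, take the inner product of $U=0$ with the vector $z^a=\ind{a\in B}-\ind{1\in B}$. This gives
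\[
\sum_{a\in B,\;b\notin B}\rho^{ab}\big(\sigma(\theta^a-\theta^b)-m^{ab}\big)=0.
\]
Sort $\theta^1,\dots,\theta^K$, and suppose two consecutive values differ by more than $\log(1/\delta-1)$. Let $B$ consist of the arms above that gap. Then $\sigma(\theta^a-\theta^b)>1-\delta\ge m^{ab}$ in every term, a contradiction. Since $\theta^1=0$, it follows that $\|\theta\|_\infty\le M$. Then~\eqref{eqn:star} gives $H\succeq\delta\sigma'(M)I=\gamma I$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

Condition on $\Hcal_{t-1}$ and $X_t$, and suppress the arguments $X_t$ and $\rho$. Since $\delta(1-\delta)\le\wh v_t^{ab}\le1/4$, we have $\wh w_t^{ab}\ge8\delta(1-\delta)/(K(K-1))$. Also $|Y_t-\wh m_t^{ab}|\le1-\delta$. So the one nonzero coordinate of $\wh e_t$ has absolute value at most $K(K-1)/(8\delta)$. Lemma~\ref{lem:projection} and $\|d_{ab}\|\le\sqrt2$ give
\[
\|\wh\Gamma_t\|_\infty\le M+\frac{\sqrt2}{\gamma}\cdot\frac{K(K-1)}{8\delta}\le\frac{C_1}{2},\qquad\|\theta^\ast\|_\infty\le M\le\frac{C_1}2.
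\]
By Lemma~\ref{lem:projection}, definition~\eqref{eqn:gamma} reads $\wh\Gamma_t=\Phi(\wh m_t)+\nabla_m\Phi(\wh m_t)\,\wh e_t$. By~\ref{a:unconf}, $\wh e_t$ has conditional mean $m-\wh m_t$. Hence
\[
r_t=\Phi(\wh m_t)+\nabla_m\Phi(\wh m_t)(m-\wh m_t)-\Phi(m).
\]
The second derivatives of $\Phi$ are bounded on the compact convex set $\Kcal$. Taylor's theorem gives $\|r_t\|_\infty\le C_2\|\wh m_t-m\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}\label{app:variance}

By~\eqref{eqn:s}, $s(x)$ is a continuous and strictly positive function of $(m(x),\rho(x))\in\Kcal$. Compactness gives $s_0$ and $\Lambda$.

Condition on $\Hcal_{t-1}$ and $X_t$, and put $Z=\nabla_m\Phi(\wh m_t)\,\wh e_t$. Then $G_t=\theta^\ast+Z-\E Z$, so
\begin{equation}\label{eqn:second}
\E(G_t^a-G_t^b)^2=(\theta^{a,\ast}-\theta^{b,\ast})^2+\mathrm{Var}(Z^a-Z^b)\le2\sum_{c\in[K]}(\theta^{c,\ast}-\bar\theta^\ast)^2+2\,\E\|Z\|^2 .
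\end{equation}
Only one pair is sampled, and therefore
\[
\E\|Z\|^2=\sum_{a<b}\Big\|\frac{\partial\Phi}{\partial m^{ab}}(\wh m_t)\Big\|^2\,\frac{v^{ab}+(m^{ab}-\wh m_t^{ab})^2}{\wh w_t^{ab}}.
\]
The right-hand side is a smooth function of $(\wh m_t,m,\rho)$ on a compact convex set. It is thus Lipschitz in $\wh m_t$, with a constant depending only on $K$ and $\delta$. At $\wh m_t=m$ it equals
\[
\Big(\sum_{a<b}(\rho^{ab})^2\,\|H_{X_t}^{-1}(u_a-u_b)\|^2\Big)\sum_{a<b}v^{ab}\le2\tau\sum_{a<b}v^{ab}.
\]
Substituting into~\eqref{eqn:second} proves the lemma. \qed

\section{Covering Numbers over Distinct Contexts}\label{app:distinct}

Neither theorem relies on this appendix. Let $\kappa_0$ be the entropy integral obtained when Definition~\ref{def:entropy} is restricted to lists of distinct points. If $P_X$ has no atoms, the points of $\Xcal$ are almost surely distinct, and the proof of Theorem~\ref{thm:main} applies to $\kappa_0$ as written. For general $P_X$ we show that
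\begin{equation}\label{eqn:compare}
\kappa(\Pi)\le9(K-1)\,\kappa_0,\qquad\sqrt{V^\ast}\le\frac{C_1}{\sqrt2\,(K-1)}.
\end{equation}
Theorem~\ref{thm:variance} then gives $\sqrt T\,\E R(\wh\pi_T)\le126\sqrt2\,C_1\kappa_0+o(1)$. So~\eqref{eqn:original} also holds with $\kappa_0$ in place of $\kappa(\Pi)$.

\paragraph{The entropy integrals.}
We use the standard volume and random extraction arguments. A set is shattered if one can choose two distinct arms at each of its points so that $\Pi$ realizes every combination of these choices. The Natarajan dimension is the largest size of a shattered set.

On a shattered set of size $d$, a uniformly random combination disagrees with a given policy independently at each point, with probability at least $1/2$. By Hoeffding's inequality, a ball of radius $\eta<1/2$ contains a fraction at most $e^{-2d(1/2-\eta)^2}$ of the combinations. Hence
\[
\kappa_0\ge\sqrt{2d}\int_0^{1/\sqrt2}\big(\tfrac12-\eta^2\big)\,d\eta=\frac{\sqrt d}{3}.
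\]
Assume $\kappa_0<\infty$, and let $d$ now be the Natarajan dimension, so that $\sqrt d\le3\kappa_0$. If $d=0$, then $\Pi$ is a singleton and $\kappa(\Pi)=0$. Otherwise we use the following bound of \citet{haussler1995generalization}: on $n\ge d$ points, $\Pi$ has at most $\sum_{i\le d}\binom ni\binom K2^i\le(enK^2/(2d))^d$ restrictions.

Suppose $N=e^{dy}$ policies are pairwise more than $\eta$ apart on some list, where $\eta\in(0,1)$ and $y\ge1$. Draw $n=\lceil2dy/\eta\rceil\le3dy/\eta$ points from the list, uniformly with replacement. The probability that some two of the policies agree at all of them is at most $\binom N2e^{-\eta n}<1$. So there are $n$ points on which $\Pi$ has at least $N$ restrictions, and
\[
e^y\le\frac{3eyK^2}{2\eta}\le\frac{3K^2}{\eta}\,e^{y/2}.
\]
Thus $y\le2\log(3K^2/\eta)$, which also holds when $y<1$. A maximal separated set is a cover, so $\log N_H(\eta,\Pi)\le2d\log(3K^2/\eta)$. By the Cauchy--Schwarz inequality,
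\[
\kappa(\Pi)^2\le2d\big(2+\log(3K^2)\big)\le9d(K-1)^2\le81(K-1)^2\kappa_0^2 .
\]

\paragraph{The constants.}
Since $\delta\le1/2$ and $\sigma'(M)\le e^{-M}$, we have $M\le1/(2\gamma)$. Also $\tau\le2/\gamma^2$ and $\sum_{a<b}v^{ab}\le K(K-1)/8$. Therefore
\[
V^\ast\le KM^2+\frac{K(K-1)}{4\gamma^2}\le\frac{K^2}{4\gamma^2}.
\]
By~\eqref{eqn:constants}, $C_1\ge K(K-1)/(\sqrt2\,\gamma)$. This proves the second inequality in~\eqref{eqn:compare}. \qed

\end{document}
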